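# The Power of Migration on Unrelated Machines with Release Dates and Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Skutella and Verschae showed that confining every job to one machine can increase the optimal makespan on unrelated machines by a factor of 4, and no more. We study this loss when every job has its own release date and deadline, independent of the machine, and may still be interrupted on its machine. In the first part we prove that every preemptive schedule can be replaced by a nonmigratory one on machines that are $4+2\sqrt3<7.47$ times faster. The proof is nonconstructive and uses the solution of the Kadison–Singer problem. In the second part we show that, with $k$ copies of each machine, speed $1+\Theta(1/k)$ is necessary and sufficient. If a job may move among the copies of one machine, the answer is $1+(4\ln2-1+o(1))/k$. Finally, for arbitrary nondecreasing job costs, we compute in polynomial time a nonmigratory schedule at speed 15 that costs no more than any migratory schedule at unit speed. For orders of jobs we lose a factor $1+\varepsilon$ in cost at speed $15+6/\varepsilon$.

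## 1 Introduction

**Problem description and basic results.** There are $n$ jobs and $m$ unrelated machines. Job $j$ needs time $p_{ij}\in(0,\infty]$ if it is processed entirely on machine $i$. It may only be processed during its *window* $I_j=[r_j,d_j]$, which does not depend on the machine. A *preemptive schedule* specifies finite unions of intervals $T_{ij}\subseteq I_j$ during which $j$ runs on $i$. No machine runs two jobs at once, no job runs on two machines at once, and the fractions $x_{ij}=|T_{ij}|/p_{ij}$ satisfy $\sum_i x_{ij}=1$.

The schedule is *nonmigratory* if every job uses a single machine, possibly with interruptions. At *speed* $s$, all processing times are divided by $s$. An instance is *feasible* if it has a preemptive schedule at speed 1. Feasibility can be decided by linear programming, following Lawler and Labetoulle [12], whereas the nonmigratory version is NP-hard.

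**Power of migration.** How much speed makes up for the loss of migration? If all windows coincide, interruptions on a single machine are useless, and the question asks for the power of preemption for $R||C_{\max}$. Correa, Skutella and Verschae [6] proved that this is exactly 4, matching an upper bound that goes back to Lin and Vitter [13].

Their theorem controls one number per machine, its total load. With individual windows, the load of every time interval has to be controlled. In return, the answer applies to all the usual objectives at once. If no job starts earlier or ends later than before, then precedence constraints remain satisfied, and no flow time, tardiness or order completion time increases.

**Identical and related machines.** Kalyanasundaram and Pruhs [10] showed that $6m-5$ identical machines without migration can replace $m$ machines with migration. Megow and Zondervan [16] recently reduced this to $2m-1$. Chan, Lam and To [4] showed that speed $3+2\sqrt2$ suffices on the original $m$ identical machines.

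The work closest to ours is that of Im and Moseley [9]. At speed $1+\varepsilon$, they eliminate migration using $O(1/\varepsilon)$ times as many machines when the machines are related, and they prove a matching lower bound. For related machines with assignment restrictions their factor is $O(1/\varepsilon^2)$. We know of no earlier simulation theorem of this kind for unrelated machines.

Some extra speed is indispensable. At unit speed, no constant factor in the number of machines suffices even for restricted assignment [16]. Moreover, migration can improve the throughput of unrelated machines by a factor of order $\sqrt n$ [11].

**Scheduling with general costs.** An *order* $L$ is a set of jobs, and its completion time is $C_L=\max_{j\in L}C_j$. For $\sum w_LC_L$ on unrelated machines, [6] gives a nonpreemptive $27/2$-approximation. Lindermayr, Liu and Megow [14] give a preemptive $(2+\varepsilon)$-approximation. We consider $\sum f_L(C_L)$ with arbitrary nondecreasing functions $f_L$. For single jobs on one machine, this is the general scheduling problem of Bansal and Pruhs [2]. On unrelated machines, extra speed is known to help for particular costs, such as weighted flow time [3].

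**Our Contribution.** We prove the following.

1. Every feasible instance has a nonmigratory schedule at speed $4+2\sqrt3$ (Theorem 3). Suppose further that some preemptive schedule processes each job during at most a $\delta$-fraction of its window. Then speed $1+O(\sqrt\delta\log(2/\delta))$ suffices, and no speed below $(1+\sqrt\delta)^2$ does in general (Theorems 4 and 5).

2. At speed $1+\varepsilon$, as $\varepsilon\to0$, the worst-case number of copies of each machine needed to eliminate migration lies between $(1+2\ln2-o(1))/\varepsilon$ and $(8\ln2-2+o(1))/\varepsilon$. This closes the gap between $1/\varepsilon$ and $1/\varepsilon^2$ in [9], in a more general machine model. If jobs may move among the copies of one machine, the number is $(4\ln2-1+o(1))/\varepsilon$ (Theorem 6).

3. A polynomial-time algorithm finds a nonmigratory schedule at speed 15 whose cost $\sum f_j(C_j)$ is at most that of every preemptive schedule at unit speed. For orders it loses a factor $1+\varepsilon$ at speed $15+6/\varepsilon$ (Theorem 7).

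The first result starts from the observation that the constant 4 of [6] is the diagonal case of the bound $(1+\sqrt\delta)^2$ of Marcus, Spielman and Srivastava [15], at $\delta=1$. Nondiagonal matrices let us treat all time intervals with a single matrix inequality. The upper bounds in the first item are existence statements. We do not determine the exact speed for a single copy, which lies between 4 and $4+2\sqrt3$.

## 2 A Spectral Rounding Technique

We use the following feasibility criteria throughout. Part (b) is the cut condition for Horn's flow network; see also [5]. We write $a^+=\max\{a,0\}$.

**Theorem 1 (Horn [8]).** *Consider jobs with windows $I_j$ and processing times $q_j$.*

*(a) They can be scheduled preemptively on one machine if and only if $\sum_{j:I_j\subseteq I}q_j\le|I|$ for every interval $I$.*

*(b) They can be scheduled with migration on $k$ identical machines if and only if $q_j\le|I_j|$ for all $j$, and*
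$$\sum_j\bigl(q_j-|I_j\setminus T|\bigr)^+\le k|T|$$
*for every finite union of intervals $T$.*

*In both cases a schedule can be found in polynomial time.*

Call the endpoints of the windows *breakpoints*, and call the intervals between consecutive breakpoints *elementary*. In (a) it suffices to check intervals that contain a window and whose endpoints are breakpoints.

A real polynomial is *stable* if it does not vanish when all variables have positive imaginary part. A real point $z$ is *above the roots* of $P$ if $P(z+w)>0$ for all $w\ge0$. We need three facts from [15, Sections 3–5].

**Theorem 2 (Marcus, Spielman and Srivastava [15]).** *Let $v_1,\dots,v_n$ be independent random vectors in $\mathbb R^d$ with finite support, and let $A_j=\mathbb E\,v_jv_j^\top$.*

*(a) For every $d\times d$ matrix $X$,*
$$\mathbb E\det\Bigl(X-\sum_jv_jv_j^\top\Bigr)=\prod_j(1-\partial_{z_j})\det\Bigl(X+\sum_jz_jA_j\Bigr)\Big|_{z=0}.$$

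*(b) The polynomial $\mathbb E\det(x\,\mathrm{Id}-\sum_jv_jv_j^\top)$ has only real roots. For some outcome, the largest eigenvalue of $\sum_jv_jv_j^\top$ is at most its largest root.*

*(c) For $x>0$, the polynomial $\det(x\,\mathrm{Id}+\sum_jz_jA_j)$ in $z$ is stable. Moreover, let $P$ be stable, let $z$ be above its roots, and suppose $\partial_jP(z)/P(z)\le1-1/\gamma$ for some $\gamma>1$. Then $Q=(1-\partial_j)P$ is stable, $z'=z+\gamma e_j$ is above its roots, and $\partial_lQ(z')/Q(z')\le\partial_lP(z)/P(z)$ for every $l$.*

The main theorem of [15] bounds an operator norm. The same argument gives a separate bound in each direction, which is the form we need.

**Lemma 1.** *Suppose in addition that $\mathbb E\|v_j\|^2\le b$ for all $j$, and let $b,\tau>0$. Then some outcome satisfies, for all $\phi\in\mathbb R^d$ simultaneously,*
$$\sum_j\langle v_j,\phi\rangle^2\le(1+\tau)\sum_j\mathbb E\langle v_j,\phi\rangle^2+(1+1/\tau)\,b\,\|\phi\|^2. \tag{1}$$

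*Proof.* Put $\gamma=1+\tau$, $\beta=(1+1/\tau)b$ and $A=\sum_jA_j$. Fix $x\ge\beta$ and let $P(z)=\det(x\,\mathrm{Id}+\sum_jz_jA_j)$. The origin is above the roots of $P$, and
$$\partial_jP(0)/P(0)=\operatorname{tr}(A_j)/x\le b/\beta=1-1/\gamma .$$
Applying Theorem 2(c) for $j=1,\dots,n$ in turn shows that $\prod_j(1-\partial_j)P$ is positive at $(\gamma,\dots,\gamma)$. By Theorem 2(a), this value equals
$$\chi(x)=\mathbb E\det\Bigl(x\,\mathrm{Id}+\gamma A-\sum_jv_jv_j^\top\Bigr).$$
Hence $\chi$ has no root in $[\beta,\infty)$.

Choose $c$ such that $c\,\mathrm{Id}-\gamma A$ is positive semidefinite, and write this matrix as $\sum_lw_lw_l^\top$. Apply Theorem 2(b) to the $v_j$ together with the deterministic vectors $w_l$. Their expected characteristic polynomial is $\chi(x-c)$. Thus some outcome satisfies $\sum_jv_jv_j^\top-\gamma A\preceq\beta\,\mathrm{Id}$, which is (1). □

Note that $\min_{\tau>0}\{(1+\tau)a+(1+1/\tau)a'\}=(\sqrt a+\sqrt{a'})^2$ for $a,a'>0$.

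Now take a preemptive schedule. We work in the space of functions of a machine and a time that are constant on each elementary interval of each machine, with the $L^2$ inner product. This space is finite-dimensional. Let $\mathbf 1_{i,I}$ denote the indicator of interval $I$ on machine $i$. Independently for each job $j$, set
$$v_j=\frac{\sqrt{p_{ij}}}{|I_j|}\,\mathbf 1_{i,I_j}\qquad\text{with probability }x_{ij}.$$
An outcome is an assignment of jobs to machines. Since no job runs on two machines at once,
$$\mathbb E\|v_j\|^2=\sum_i|T_{ij}|/|I_j|\le1 .$$

Let $I$ be an interval between two breakpoints and let $\phi=\mathbf 1_{i,I}$, so that $\|\phi\|^2=|I|$. Every job that is assigned to $i$ and has $I_j\subseteq I$ contributes exactly $p_{ij}$ to the left side of (1). On the right side,
$$\sum_j\mathbb E\langle v_j,\phi\rangle^2=\sum_j\int_{T_{ij}}\Bigl(\frac{|I_j\cap I|}{|I_j|}\Bigr)^2dt .$$
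If $I_j$ contains a point at distance $a$ from $I$, then $|I_j\cap I|/|I_j|\le|I|/(|I|+a)$. The sets $T_{ij}$ of machine $i$ do not overlap, so the last sum is at most
$$|I|+2\int_0^\infty\frac{|I|^2}{(|I|+a)^2}\,da=3|I| .$$
Lemma 1 with $\tau=1/\sqrt3$ therefore gives one assignment in which, for all $i$ and $I$, the jobs on $i$ with windows inside $I$ have total processing time at most $(1+\sqrt3)^2|I|$. Theorem 1(a) completes the proof of the following.

**Theorem 3.** *Every feasible instance has a nonmigratory schedule at speed $4+2\sqrt3$.*

**Corollary 1.** *For every preemptive schedule there is a nonmigratory schedule at speed $4+2\sqrt3$ in which no job starts earlier or ends later. At unit speed, forbidding migration increases the optimum of $R|r_j,prec,pmtn|\sum w_LC_L$ by a factor of at most $4+2\sqrt3$.*

*Proof.* Let $I_j$ extend from the start to the completion of $j$ in the given schedule. For the second claim, multiply all times in the new schedule by $4+2\sqrt3$. □

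### Jobs That Use a Small Part of Their Window

For $0<\delta\le1$, call an instance *$\delta$-loose* if it has a preemptive schedule with $\sum_i|T_{ij}|\le\delta|I_j|$ for all $j$. This restricts only an average of the processing times of a job. A different choice of vectors, based on the usual dyadic decomposition of intervals, makes the speed tend to 1 with $\delta$.

**Theorem 4.** *Every $\delta$-loose instance has a nonmigratory schedule at speed $(\sqrt{1+4\delta}+h\sqrt{8\delta})^2$, where $h=\lceil\log_2(1/\delta)\rceil+1$.*

*Proof.* Let the horizon be the smallest interval containing all windows. Let $\Lambda$ range over the powers of two between the shortest window length and twice the length of the horizon. The *$\Lambda$-cells* are the half-open dyadic intervals of lengths $\Lambda,\Lambda/2,\dots,2^{1-h}\Lambda$ that meet the horizon. Take orthonormal vectors $e_{i,\Lambda,Q}$, one for each machine $i$, each $\Lambda$ and each $\Lambda$-cell $Q$.

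Job $j$ independently draws a pair $(i,t)$, with density $1/p_{ij}$ on $\{i\}\times T_{ij}$, and sets
$$v_j=\sum_{\Lambda\ge|I_j|}\sqrt{p_{ij}/\Lambda}\ \sum_{\Lambda\text{-cells }Q\ni t}e_{i,\Lambda,Q}.$$
This vector takes finitely many values. Also $\|v_j\|^2\le2hp_{ij}/|I_j|$, so $\mathbb E\|v_j\|^2\le2h\delta$.

Fix a machine $i$ and a closed subinterval $I$ of the horizon that contains a window. Choose $\Lambda$ with $|I|\le\Lambda<2|I|$, and let $I'$ be the union of the shortest $\Lambda$-cells that meet $I$. Then $|I'|\le(1+4\delta)|I|$. The maximal $\Lambda$-cells inside $I'$ partition it, and there are at most two of each length. Let $\phi=\sqrt\Lambda\sum_Qe_{i,\Lambda,Q}$, summed over these cells. Then $\|\phi\|^2\le4h|I|$.

We have $\langle v_j,\phi\rangle^2=p_{ij}$ if $|I_j|\le\Lambda$ and $j$ drew machine $i$ and a time in $I'$. Otherwise the inner product is zero. So the left side of (1) counts every job on $i$ with $I_j\subseteq I$, and its expectation is at most $|I'|$. Lemma 1 bounds it by
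$$\bigl((1+\tau)(1+4\delta)+(1+1/\tau)\,8h^2\delta\bigr)|I| .$$
The best $\tau$ does not depend on $i$ or $I$, and Theorem 1(a) applies. □

The logarithm is the only loss in Theorem 4. To see this, we run the recursive construction of [6] with one more parameter.

**Theorem 5.** *No speed below $(1+\sqrt\delta)^2$ suffices for all $\delta$-loose instances, even if all windows coincide.*

*Proof.* Fix $0<s<(1+\sqrt\delta)^2$ and a large integer $N$. Processing times that we do not specify are infinite. Every instance below comes with a fractional assignment in which machines have load at most $1+1/N$ and jobs take total time at most $\delta+1/N$.

Such an instance is *bad* if no integral assignment keeps all loads below $s$. It is a *$g$-gadget* if it has a root machine, of fractional load at most 1, that receives load at least $g$ in every integral assignment with all loads below $s$. One machine with $N$ jobs of size $1/N$ is a 1-gadget.

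Suppose we have a $g$-gadget. If $g\ge s$, it is bad. Otherwise take $N$ copies and add a job with processing time $s-g$ on each root. Placing this job on any of these roots forces a load of at least $s$ somewhere. If $s-g\le\delta$, we spread the job evenly over the roots and obtain a bad instance.

In the remaining case, $D=s-g-\delta>0$. Let the job spend time $\delta/N$ on each root, which leaves a fraction $f=D/(D+\delta)$ unassigned. Take $N$ copies of this construction. Add a new root on which each of the $N$ unfinished jobs has processing time $1/(Nf)$, and put their remaining fractions there. The result is a $g'$-gadget with $g'=1/f$, and
$$g'-g=1+\delta+D+\delta/D-s\ge(1+\sqrt\delta)^2-s>0 .$$
Thus we reach a bad instance after finitely many steps.

Give all its jobs the window $[0,C]$ with $C=1+1/(\delta N)$. Machine loads are at most $C$ and job times are at most $\delta C\le C$. By [12], such a fractional assignment is realized by a preemptive schedule in $[0,C]$, so the instance is $\delta$-loose. A nonmigratory schedule needs speed at least $s/C$, which tends to $s$ as $N\to\infty$. □

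## 3 Speed $1+\varepsilon$ with $\Theta(1/\varepsilon)$ Copies

Let $k(\varepsilon)$ be the least $k$ such that every feasible instance has a nonmigratory schedule at speed $1+\varepsilon$ on $k$ copies of each machine. Define $k_{\rm pool}(\varepsilon)$ in the same way, except that a job may move among the copies of one machine. The theorem of [16] states that jobs with windows that fit on $k$ identical machines with migration fit on $2k-1$ without it. Hence
$$k_{\rm pool}(\varepsilon)\le k(\varepsilon)\le2k_{\rm pool}(\varepsilon)-1. \tag{2}$$
The older bound $6k-5$ of [10] would suffice for the order of magnitude.

We begin with a combinatorial rounding lemma. It uses the slots of Shmoys and Tardos [17], formed in time order within each size class, as in the flow time roundings of Garg and Kumar [7] and Bansal and Kulkarni [1].

Suppose each job has finitely many *options*. Option $o$ belongs to a *bin*, and it has a size $q_o>0$, a window $I_o$, a time $t_o\in I_o$, a cost $c_o$ and a weight $y_o\ge0$. The weights of each job sum to 1.

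**Lemma 2.** *Let $\rho>1$, and suppose $q_o\le\beta|I_o|$ for all $o$. One can select one option per job, of total cost at most $\sum_oc_oy_o$, such that for every bin $B$ and every interval $I$,*
$$\sum_{o\in B\text{ selected},\ I_o\subseteq I}q_o\ \le\ \rho\sum_{o\in B,\ t_o\in I}q_oy_o+\frac{4\rho-2}{\rho-1}\,\beta|I| . \tag{3}$$
*For fixed rational $\rho$ this takes polynomial time.*

*Proof.* For each bin and each integer $l$, sort the options with $q_o\in(\rho^{l-1},\rho^l]$ by time. Lay them out on $[0,\infty)$ as consecutive segments of lengths $y_o$, and cut this line into unit *slots*. The overlaps of segments and slots form a fractional matching of the jobs into the slots. By integrality of the bipartite matching polytope, there is an integral matching of no larger cost that uses only positive overlaps. It selects the options.

Consider the options of bin $B$ and class $l$ with $t_o\in I$. They form one segment, of length $Y_l$ say, which overlaps at most $Y_l+2$ slots. So at most $Y_l+2$ of them are selected. Those with $I_o\subseteq I$ have size at most $\min\{\rho^l,\beta|I|\}$, and there are none if $\rho^{l-1}\ge\beta|I|$. Over the remaining classes, these minima sum to at most $(1+\frac{\rho}{\rho-1})\beta|I|$. Finally, $\sum_l\rho^lY_l$ is at most the first term on the right of (3). □

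The constants below come from the function $\psi(h)=(1-\sqrt{1-h})^2$ on $[0,1]$. For $0<\theta<1$,
$$\frac{(1-\theta)(\theta-1+h)}{\theta}=2-h-\theta-\frac{1-h}{\theta}\le\psi(h), \tag{4}$$
with equality at $\theta=\sqrt{1-h}$. The substitution $v=\sqrt{1-u}$ gives
$$\int_0^1\psi'(u)\Bigl(\frac2u-1\Bigr)du=\int_0^1\frac{4\,dv}{1+v}-1=4\ln2-1. \tag{5}$$

### The Upper Bound

Let $\varepsilon\le1/2$, $s=1+\varepsilon$, $\eta=\varepsilon^{1/3}$ and $\rho=1+\eta$. Take a preemptive schedule. Whenever $x_{ij}>0$, define
$$q_{ij}=p_{ij}/s,\qquad\lambda_{ij}=1-q_{ij}/|I_j| .$$
Thus $\lambda_{ij}$ is the fraction of its window that $j$ can spare on machine $i$ at speed $s$. It may be negative.

The filtering step of [6, 13] scales all surviving variables of a job by the same factor. We scale them in proportion to $\lambda_{ij}$, so that tight placements, which are hard to pack, are used less. Since $\sum_ix_{ij}\lambda_{ij}\ge1-1/s=\varepsilon/s$, we have
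$$Y_j:=\sum_{i:\lambda_{ij}\ge\varepsilon^2}x_{ij}\lambda_{ij}\ge\varepsilon/s-\varepsilon^2>0 .$$

For $g\ge1$ put $\mu_g=\rho^{-g}$. A pair $(i,j)$ with $\lambda_{ij}\ge\varepsilon^2$ has *type* $g$ if $\mu_g\le\lambda_{ij}<\rho\mu_g$. There are $O(\eta^{-1}\log(1/\varepsilon))$ types, and each has $\mu_g>\varepsilon^2/2$.

For every such pair and every elementary interval $E\subseteq I_j$, give job $j$ an option in bin $(i,g)$. Its size is $q_{ij}$, its window is $I_j$, its time is the midpoint of $E$, its cost is zero, and its weight is
$$y_o=\frac{\lambda_{ij}\,|T_{ij}\cap E|}{p_{ij}Y_j}.$$
The weights of each job sum to 1. With $c=1/(\varepsilon-s\varepsilon^2)$ we have
$$q_oy_o\le c\rho\mu_g\,|T_{ij}\cap E| . \tag{6}$$
Apply Lemma 2 with $\beta=1$, and assign each job to the machine of its selected option.

**Lemma 3.** *At speed $s$, the jobs assigned to machine $i$ can be scheduled with migration on $(4\ln2-1)/\varepsilon+O(\varepsilon^{-2/3}\log^2(1/\varepsilon))$ copies of $i$.*

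*Proof.* We verify Theorem 1(b). Every assigned job has $q_{ij}\le|I_j|$. Fix a finite union of intervals $T$, and let $h_j=|I_j\cap T|/|I_j|$ for all jobs of the instance. Let $h(t)$ be the largest $h_j$ with $t\in I_j$, or zero if there is none. For $0<u<1$, the set $U_u=\{t:h(t)>u\}$ is the union of the windows with $h_j>u$.

We bound $|U_u|$ by the standard covering argument for the maximal function on the line. A minimal subfamily of these windows with union $U_u$ covers no point more than twice. Each of its members has $|I_j\setminus T|\le(1/u-1)|I_j\cap T|$. Therefore
$$|U_u|\le|T|+2(1/u-1)|T|=(2/u-1)|T| . \tag{7}$$

Let $J_g$ be the set of jobs selected into bin $(i,g)$. Let $B_g$ be the set of times at which the original schedule runs a pair of type $g$ on machine $i$. The components of $U_u$ are intervals between breakpoints. Adding (3) over these components and using (6), we get
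$$\sum_{j\in J_g:\,h_j>u}q_{ij}\le c\rho^2\mu_g|B_g\cap U_u|+\frac6\eta|U_u| . \tag{8}$$

The function $\lambda\mapsto(h_j-\lambda)^+/(1-\lambda)$ is nonincreasing on $[0,1)$. So for $j\in J_g$,
$$\bigl(q_{ij}-|I_j\setminus T|\bigr)^+=q_{ij}\frac{(h_j-\lambda_{ij})^+}{1-\lambda_{ij}}\le\frac{q_{ij}}{1-\mu_g}\int_{\mu_g}^1\mathbf 1[h_j>u]\,du .$$
We sum this over $j$ and $g$ and insert (8) and (7). The left side of the condition in Theorem 1(b) is then at most
$$c\rho^2\sum_g\int_{B_g}\frac{\mu_g(h(t)-\mu_g)^+}{1-\mu_g}\,dt+\frac{12|T|}{\eta}\sum_g\frac{\ln(1/\mu_g)}{1-\mu_g}. \tag{9}$$

By (4) with $\theta=1-\mu_g$, each integrand is at most $\psi(h(t))$. The sets $B_g$ do not overlap. By (7) and (5), the first sum in (9) is therefore at most
$$\int\psi(h(t))\,dt=\int_0^1\psi'(u)\,|U_u|\,du\le(4\ln2-1)|T| .$$
Since $\ln(1/\mu)/(1-\mu)\le1+\ln(1/\mu)$ for $0<\mu<1$, the second term of (9) is $O(\eta^{-2}\log^2(1/\varepsilon))\,|T|$. The lemma follows because $c\rho^2=(1+O(\eta))/\varepsilon$. □

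### The Lower Bound

The instances have one common machine, the *hub*, and a private machine for each job. All other processing times are infinite. We use negative times for convenience.

Fix $R>1$ and a continuous function $\theta:[0,R]\to(0,1)$. Put $s=1+\varepsilon$ and $\varepsilon'=\varepsilon+\varepsilon^2$. For $t\in[0,R]$ let
$$W(t)=[-1,\max\{1,t\}],\qquad\ell(t)=|W(t)|,\qquad\sigma(t)=\varepsilon'\,\frac{\ell(t)\theta(t)}{1-\theta(t)} .$$
Set $t_0=R$ and $t_{a+1}=t_a-\sigma(t_a)$, for as long as the result is nonnegative.

For each interval $[t_{a+1},t_a]$ create a job with window $W(t_a)$. Its processing time is $s\theta\ell$ on the hub and $(1+\varepsilon')\ell$ on its private machine, where all functions are evaluated at $t_a$. Then add the mirror image of every job under $t\mapsto-t$.

Let the job run on the hub during $[t_{a+1},t_a]$, and on its private machine during the rest of its window. This is enough to process a fraction
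$$\frac{\sigma}{s\theta\ell}+\frac{\ell-\sigma}{(1+\varepsilon')\ell}\ge\frac1{1+\varepsilon'}\Bigl(1+\frac\sigma\ell\cdot\frac{1-\theta}\theta\Bigr)=1 .$$
The mirror images use the hub during $[-R,0]$, so the instance is feasible.

At speed $s$, no job fits on its private machine. All jobs must therefore go to copies of the hub, where each needs time $\theta\ell$. For every continuous $F$, convergence of Riemann sums gives
$$\lim_{\varepsilon\to0}\ \varepsilon\sum_aF(t_a)=\int_0^RF\,\frac{1-\theta}{\ell\theta}\,dt . \tag{10}$$

*Migration among copies.* Let $T=[-1,1]$ and $h(t)=2/\ell(t)$. Each job must run for at least $\ell(\theta-1+h)$ time units in $T$, and $k$ copies offer $2k$ units. Counting mirror images and using (10),
$$\liminf_{\varepsilon\to0}\ \varepsilon\,k_{\rm pool}(\varepsilon)\ge\int_0^R\frac{(1-\theta)(\theta-1+h)}{\theta}\,dt .$$
Take $\theta=\max\{\nu,\sqrt{1-h}\}$, and let $\nu\to0$ and then $R\to\infty$. By (4), the right side tends to $\int_0^\infty\psi(h(t))\,dt$. The set $\{t\ge0:h(t)>u\}$ has length $2/u-1$, so this integral equals $4\ln2-1$ by (5).

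*No migration.* Take $\theta=1-\xi/\ell$ with $0<\xi<1$. Every job must now run for at least $2-\xi>1$ time units in $[-1,1]$. No two jobs can share a copy, so (10) with $F=1$ gives
$$\liminf_{\varepsilon\to0}\ \varepsilon\,k(\varepsilon)\ge2\int_0^R\frac{\xi\,dt}{\ell(\ell-\xi)} .$$
As $\xi\to1$ and $R\to\infty$, this tends to $1+2\int_1^\infty\frac{dt}{t(1+t)}=1+2\ln2$.

Together with Lemma 3 and (2), we obtain the following.

**Theorem 6.** *As $\varepsilon\to0$,*
$$k_{\rm pool}(\varepsilon)=\frac{4\ln2-1+o(1)}{\varepsilon}\qquad\text{and}\qquad\frac{1+2\ln2-o(1)}{\varepsilon}\le k(\varepsilon)\le\frac{8\ln2-2+o(1)}{\varepsilon}.$$

Theorem 3 covers bounded $k$. Hence, over all $k\ge1$, the speed needed to eliminate migration with $k$ copies is $1+\Theta(1/k)$.

## 4 A Constant Speed Algorithm for $R|r_j,pmtn|\sum f_L(C_L)$

Jobs now have release dates but no deadlines, and each job belongs to at least one order. Every order $L$ has a nonnegative, nondecreasing cost function $f_L$ that can be evaluated in polynomial time. The algorithm must choose the deadlines together with the machines.

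Let $p_{\min}$ be the smallest processing time, and let $H=\max_jr_j+\sum_j\max\{p_{ij}:p_{ij}<\infty\}$. It suffices to compare with schedules that end by $H$, because after the last release date we may delete all periods in which every machine is idle.

Put $\eta=1/250$. Let $\tau_0<\tau_1<\cdots$ list the numbers $r_j$ and $r_j+p_{\min}(1+\eta)^l$, $l=0,1,\dots$, where for each $j$ we stop at the first value above $H$. There are polynomially many of them, and
$$\tau_{b+1}-r_j\le(1+\eta)(\tau_b-r_j)\qquad\text{whenever }r_j+p_{\min}\le\tau_b\le H. \tag{11}$$

An option of job $j$ is a tuple $o=(i,j,a,b)$ such that
$$r_j\le\tau_a\le\tau_b,\qquad r_j+p_{\min}\le\tau_b\le H,\qquad p_{ij}\le\tfrac85(\tau_{b+1}-r_j).$$
It stands for processing $j$ on $i$ during $[\tau_a,\tau_{a+1}]$, with the promise to complete $j$ by $\tau_b$ on the faster machines. Its bin is $i$, its size is $q_o=p_{ij}$, its window is $[r_j,\tau_{b+1}]$, and its time is $(\tau_a+\tau_{a+1})/2$. Consider the following linear program, in which $z_{Lb}$ indicates that order $L$ is promised for time $\tau_b$.

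$$\text{[P]}\qquad\min\ \sum_L\sum_bf_L(\tau_b)\,z_{Lb}$$
$$\sum_{i,a,b}y_{ijab}=1,\qquad\sum_bz_{Lb}=1\qquad\text{for all }j\text{ and }L, \tag{12}$$
$$\sum_{j,b}p_{ij}\,y_{ijab}\le\tfrac83(\tau_{a+1}-\tau_a)\qquad\text{for all }i\text{ and }a, \tag{13}$$
$$\sum_{b'\le b}z_{Lb'}\le\sum_{i,a}\sum_{b'\le b}y_{ijab'}\qquad\text{for all }L,\ j\in L\text{ and }b, \tag{14}$$
$$y,z\ge0 .$$

**Lemma 4.** *The value of* [P] *is at most the cost of every preemptive schedule at unit speed.*

*Proof.* Take a schedule that ends by $H$, and let $b_j$ be the last index with $\tau_{b_j}\le C_j$. Then $r_j+p_{\min}\le\tau_{b_j}\le H$ and $\sum_ix_{ij}p_{ij}\le\tau_{b_j+1}-r_j$. So at most a fraction $5/8$ of job $j$ runs on machines with $p_{ij}>\frac85(\tau_{b_j+1}-r_j)$.

On the other machines, let $y_{ijab_j}$ be proportional to the fraction of $j$ processed on $i$ in $[\tau_a,\tau_{a+1}]$. Normalizing to (12) scales these fractions by at most $8/3$, so (13) holds. Set $z_{Lb}=1$ for $b=\max_{j\in L}b_j$, and set all other variables to zero. Then (14) holds, and $f_L(\tau_b)\le f_L(C_L)$ for this $b$. □

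**Algorithm: Deadline-LP**

1. Compute an optimal solution $(y,z)$ of [P].
2. If every order is a single job, set $\alpha=1$ and give option $(i,j,a,b)$ the cost $f_j(\tau_b)$.
3. Otherwise set $\alpha=\varepsilon/(1+\varepsilon)$ and give all options cost zero. Let $b_L$ be the first index with $\sum_{b\le b_L}z_{Lb}\ge\alpha$. For each job $j$, keep only the options with $b\le\min_{L\ni j}b_L$, and rescale their weights to sum to 1.
4. Select one option $(i,j,a,b)$ per job by Lemma 2, with $\rho=2$ and $\beta=8/5$. Assign $j$ to $i$ with deadline $\tau_b$.
5. Schedule each machine by Theorem 1(a).

**Theorem 7.** *Deadline-LP computes a nonmigratory schedule in polynomial time. If every order is a single job, it needs speed 15, and its cost is at most that of every preemptive schedule at unit speed. For general orders and any $\varepsilon>0$, it needs speed $15+6/\varepsilon$, and its cost is at most $1+\varepsilon$ times that of every such schedule.*

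*Proof.* By (14), Step 3 scales the weights by at most $1/\alpha$. Let $I$ be an interval with endpoints among the $\tau_a$. By (3) and (13), the selected options on machine $i$ with windows inside $I$ have total size at most $(\frac{16}{3\alpha}+\frac{48}5)|I|$.

Consider the jobs on $i$ whose release dates and deadlines lie in some interval $[t,t']$. By (11), the windows of their options span an interval of length at most $(1+\eta)(t'-t)$, and its endpoints are among the $\tau_a$. By Theorem 1(a), all deadlines are met at speed
$$(1+\eta)\Bigl(\frac{16}{3\alpha}+\frac{48}5\Bigr).$$
This is below 15 for $\alpha=1$, and below $15+6/\varepsilon$ for $\alpha=\varepsilon/(1+\varepsilon)$.

For single jobs, Lemma 2 bounds the cost by $\sum f_j(\tau_b)\,y_{ijab}$. By (14) and monotonicity of $f_j$, this is at most the value of [P].

For general orders we have $C_L\le\tau_{b_L}$ and $\sum_{b\ge b_L}z_{Lb}\ge1-\alpha$. Hence $f_L(C_L)\le(1+\varepsilon)\sum_bf_L(\tau_b)z_{Lb}$. In both cases Lemma 4 completes the proof. □

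Taking $f_j$ to be 0 up to $d_j$ and 1 afterwards gives a polynomial-time version of Theorem 3, with speed 15.

## 5 Further Results

Theorem 6 also bounds the benefit of migration for weighted throughput. Take the jobs that a preemptive schedule completes on time, and place them on $k(\varepsilon)$ copies of each machine. Keep the most profitable copy of each machine. For $0<\varepsilon\le1$, this retains an $\Omega(\varepsilon)$-fraction of the profit, without migration and at speed $1+\varepsilon$. Thus the gap of order $\sqrt n$ in [11] becomes a constant under any fixed increase in speed.

Two features of the model are necessary for Theorem 3.

*Interruptions on a single machine must be allowed.* Take one machine, a job of size $n/2$ with window $[0,n]$, and a job of size $1/2$ with window $[l-1,l]$ for each $l=1,\dots,n$. This instance is feasible. If the long job runs without interruption for two time units, it covers one of the unit windows. So a nonpreemptive schedule needs speed at least $n/4$.

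*Release dates cannot depend on the machine.* Take a single job with deadline 1. On machine $i$, let it have release date $1-2^{1-i}$ and processing time $m2^{-i}$. Running it on each machine $i$ during $[1-2^{1-i},1-2^{-i}]$ completes it, but any single machine needs speed $m/2$.

It remains open to find the exact speed in Theorem 3, to remove the logarithm from Theorem 4, and to determine the leading constant of $k(\varepsilon)$.
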